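# Minimizing a Multi-Label Submodular Function from Samples: the Optimal Error is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski and Singer showed that polynomially many samples do not help to minimize a submodular set function with values in $[0,1]$: the best additive error is $1/2$, which requires no samples. We determine how far this phenomenon extends when each of the $n$ variables takes one of $k$ ordered labels, for fixed $k$ and large $n$. Without samples, the optimal expected error is $1-1/k$. With polynomially many uniform samples it is $1-\Theta(k^{-1/3})$. With polynomially many samples from the best distribution it is exactly $2/3$, for every $k\ge 3$. The $2/3$ lower bound holds for an efficiently PAC-learnable class, and beating it by a constant takes exponentially many samples.

For powers of a nontrivial finite modular lattice, the optimal error is $1/2$ if the lattice is complemented and $2/3$ otherwise. Under worst-case precedence constraints of height $h$, with the function defined only on feasible sets, it is $h/(h+1)$.

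## 1 Introduction

Many applications of submodular minimization have variables with more than two values, such as the intensities of pixels or the coordinates of a point in a box [Ish03, Bac19]. A function $f$ on $[k]^n$, or on any lattice, is *submodular* if $f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$ for all $x,y$. With a value oracle, extra labels cause no difficulty, since minimization over $[k]^n$ reduces to minimization of a set function [GLS81, Bac19]. We study what extra labels cost when the function is seen only through data.

**Minimization from samples.** An algorithm receives $m$ pairs $(x,f(x))$, where $f$ is submodular with values in $[0,1]$ and the points are i.i.d. from a known distribution that does not depend on $f$. It returns any point $\hat x$ of the domain, and its *error* is $f(\hat x)-\min f$. The *threshold* of a sequence of domains is the infimum of the $\alpha$ for which some distribution and $\mathrm{poly}(n)$ samples give expected error at most $\alpha$, for all $f$ and all large $n$.

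Balkanski and Singer [BS17a] proved that the threshold of $\{0,1\}^n$ is $1/2$, even for learnable functions. A coin flip between the two constant vectors attains it. With $k$ labels, a random constant vector has expected error at most $1-1/k$.

*Is ignoring the samples still optimal when there are more than two labels?*

Two of our results suggest that it is.

- **Uniform samples.** If the distribution must be uniform, the optimal error is $1-\Theta(k^{-1/3})$, which tends to $1$ (Section 2).
- **Precedence constraints.** The points of $[k]^n$ are the down-closed subsets of $n$ disjoint chains of height $k-1$. If the chains are replaced by wide trees of the same height, the threshold is exactly $1-1/k$ (Section 4.2).

**Main result.** The answer is yes for three labels and no for four or more: *the threshold of $[k]^n$ is $2/3$ for every $k\ge3$.* Error below $2/3$ by a constant requires $e^{\Omega(n)}$ samples from any distribution, even for an efficiently PAC-learnable class. Conversely, one explicit distribution gives error $2/3+\epsilon$ from $\tilde O(n^3k/\epsilon^2)$ samples.

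The constant $2/3$ is also optimal for continuous submodular functions on $[0,1]^n$ with polynomially bounded Lipschitz constant. The algorithm works on every product of finite lattices. For powers of a modular lattice we obtain a dichotomy, which identifies the existence of complements as the reason for the constant $1/2$ in [BS17a].

**Technical overview.** Fix three labels. The fractions of coordinates that differ from each of them sum to at least $2$ at every point. Two of these fractions are monotone functions of the point. We replace each of the two by a masked version that is, on average, essentially as large at any point the algorithm can find, but nearly vanishes at a hidden point. The third fraction nearly vanishes at the same point. This creates a gap of $2$ in a range of $3$.

The algorithm estimates a separable function $\phi\le f$ and computes its minimizer $y$. The point $y$ can be poor. However, we show that $f(y)-\phi(y)$ can be large only if the least point $\bot$ or the greatest point $\top$ has small value. This gives
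$$f(\bot)+f(\top)+f(y)\le \min f+2,$$
so three candidates suffice for any number of labels.

### 1.1 Related work

Optimization from samples is due to Balkanski, Rubinstein and Singer [BRS17]. The closest work is [BS17a]. We take from it the idea of masking elements, and our gadget is a monotone variant of its construction. Convex minimization from samples also has a tight bound of $1/2$ [BS17b]. We know of no earlier tight bounds for multi-label submodular minimization from samples.

With adaptive queries, exact minimization takes polynomial time under precedence constraints [GLS81] and on products of modular lattices [Miz26]. The number of adaptive rounds needed for set functions is studied in [CCK21, CGJS23], and non-adaptive maximization in [FMV11, GGPS26].

For two labels, our function $\phi$ is given by the Shapley value, written in Owen's integral form [Owe72], and $\phi\le f$ is classical [Sha71]. Estimating Shapley values from samples is studied in [BSV17]. For symmetric set functions, our bound on $f-\phi$ reduces to the random-set bound of [FMV11].

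## 2 Warm up: Uniform Samples

Write $x^{i\to a}$ for $x$ with coordinate $i$ set to $a$. We use three standard facts.

**(F1)** If $x\le y$ and $a\le b$, then $f(x^{i\to b})-f(x^{i\to a})\ge f(y^{i\to b})-f(y^{i\to a})$. This is submodularity for the pair $x^{i\to b},y^{i\to a}$.

**(F2)** If $g,h$ are submodular and $h-g$ is monotone, then $\min\{g,h\}$ is submodular [Lov83]. By symmetry, let $h-g$ be nondecreasing. The only nontrivial case has the minimum attained by $g$ at $x$ and by $h$ at $y$. Then
$$g(x)+h(y)\ge g(x\vee y)+g(x\wedge y)+(h-g)(y)\ge g(x\vee y)+h(x\wedge y).$$

**(F3)** Let $f$ be a random $[0,1]$-valued function. Let $f^0$ be a random *reference function* that agrees with $f$ on all sample points with probability at least $1-\beta$. Let $\hat x^0$ be the algorithm's output, with the same points and coins, when the values come from $f^0$. Then the expected error is at least $\mathbb E f(\hat x^0)-\mathbb E\min f-\beta$, and the same bound holds for some fixed $f$ in the support. We may assume that the algorithm returns a point on every input.

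We begin with the case of no samples.

**Proposition 1.** *Every submodular $f:[k]^n\to[0,1]$ satisfies $\sum_{j=1}^k f(j,\dots,j)\le\min f+k-1$. The optimal expected error without samples is $1-1/k$.*

*Proof.* Take the $k$ cyclic shifts of the labels of a minimizer. Their values sum to at most $\min f+k-1$. Run a sorting network on these vectors, with each comparator replacing a pair by its meet and join. The sum never increases, and the output consists of the $k$ constant vectors. So a random constant vector has expected error at most $1-1/k$. For tightness, take $f(x)=\mathbf 1[x_1\ne a]$ with $a$ uniform. □

### 2.1 Hardness for uniform samples

We hide the minimizer among the highest labels, behind a known slope.

**Theorem 2.** *Let $k\ge64$ and $r=\lfloor k^{1/3}\rfloor$. Every algorithm with $m$ uniform samples has expected error at least $1-5/r-me^{-2n/r^4}$ on some submodular $f:[k]^n\to[0,1]$.*

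*Proof.* Draw $z$ uniformly from $\{k-r+1,\dots,k\}^n$. Define
$$g_z(x)=\frac1n\sum_i\mathbf 1[x_i\ne z_i],\qquad P(x)=\frac1n\sum_i\max\{0,x_i-k+r\},$$
and let $f^0=1-4/r+P$ and $f=\min\{g_z,f^0\}$. Both $g_z$ and $f^0$ are separable, and $P-g_z$ is nondecreasing. So $f$ is submodular by (F2). It takes values in $[0,1]$, and $f(z)=0$.

Since $g_z\ge1-P$, we have $f=f^0$ wherever $P\le2/r$. At a uniform point, $P$ has mean at most $r^2/k\le1/r$. By Hoeffding's inequality it exceeds $2/r$ with probability at most $e^{-2n/r^4}$.

Finally, $\hat x^0$ is independent of $z$ and $f\ge g_z-4/r$. Hence $\mathbb Ef(\hat x^0)\ge1-5/r$, and (F3) applies. □

### 2.2 A matching upper bound

**Theorem 3.** *Let $k\ge2$ and $r=\lceil k^{1/3}\rceil$. There is an algorithm with $\mathrm{poly}(n,k)$ uniform samples whose expected error is at most $1-1/(32r)$ for every submodular $f:[k]^n\to[0,1]$.*

*Proof.* Let $U$ be a fresh uniform point, let $\mu_i(a)=\mathbb Ef(U^{i\to a})$, and put $\xi=1/(128r)$. Estimate $\mu_i(a)$ by averaging the samples with $x_i=a$. With $\mathrm{poly}(n,k)$ samples, all estimates $\hat\mu_i(a)$ are accurate to within $\xi/n$, except with probability $1/(64r)$. Condition on accurate estimates.

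Let $y_i$ minimize $\hat\mu_i$, and put $w_i=\hat\mu_i-\hat\mu_i(y_i)\ge0$ and $W=\sum_i\mathbb Ew_i(U_i)$. Consider coordinatewise maps $\sigma,\tau$ with $a\le\sigma_i(a)\le\tau_i(a)$ for all $i,a$. Move from $\sigma(U)$ to $\tau(U)$ one coordinate at a time, and use (F1) to compare each step with the same step taken at $U$. Since the coordinates of $U$ are independent,
$$\mathbb Ef(\tau(U))-\mathbb Ef(\sigma(U))\le\sum_i\mathbb E\big[w_i(\tau_i(U_i))-w_i(\sigma_i(U_i))\big]+2\xi.\tag{1}$$
By reversing the order, (1) also holds when $a\ge\sigma_i(a)\ge\tau_i(a)$ for all $i,a$.

*Case 1: $W\ge1/(8r)$.* Return $U\vee y$ or $U\wedge y$ with equal probability. Two applications of (1), with $\sigma$ the identity, bound the expected value by $1-W/2+2\xi\le1-3/(64r)$.

*Case 2: $W<1/(8r)$.* We discard most labels. Let $H_i$ be the minimum of $w_i$ over the top $r$ labels, so that $\sum_iH_i/r\le kW/r^2<1/8$. Keep the top $r$ labels. For each $j\in[r]$, also keep the largest label with $w_i\le jH_i/r$.

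Every label $a$ now has a kept label $b\ge a$ with $w_i(b)\le w_i(a)+H_i/r$. If $a$ is among the top $r$, take $b=a$. Otherwise, if $w_i(a)\ge H_i$, take the best of the top $r$. In the remaining case, take the label kept for the least $j\ge1$ with $w_i(a)\le jH_i/r$.

Let $x^\star$ minimize $f$. Apply (1) with $\sigma(U)=U\vee x^\star$ and with $\tau(U)$ its rounding to kept labels. Some point using only kept labels then has value at most $\mathbb Ef(U\vee x^\star)+1/4$. Repeat the construction with the order reversed, keeping up to $2r$ more labels, to obtain a point of value at most $\mathbb Ef(U\wedge x^\star)+1/4$. By submodularity, one of the two points has value at most $(f(x^\star)+1)/2+1/4\le f(x^\star)+3/4$.

List the kept labels of each coordinate in order, with repetitions to reach length $4r$. Proposition 1 on this smaller domain gives expected error at most $1-1/(16r)$.

Adding the failure probability to either case proves the theorem. □

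## 3 Arbitrary Distributions

We now prove the main result. For later use, we give the construction over any lattice $L$ with least and greatest elements $\bot,\top$. A *triple* on $L$ consists of submodular functions $u,v,g:L\to[0,1]$ such that:

- $u$ is nondecreasing and $u(\bot)=0$;
- $v$ is nonincreasing and $v(\top)=0$;
- $g(a^\star)=0$ for some $a^\star\in L$;
- $u+v+g\ge2$ everywhere.

For $L=[k]$ with $k\ge3$, take $u(a)=\mathbf 1[a\ne1]$, $v(a)=\mathbf 1[a\ne k]$ and $g(a)=\mathbf 1[a\ne2]$.

**The gadget.** Let $N=[n]$. Fix $\epsilon$ such that $1/\epsilon\ge4$ is an integer and $\epsilon^3n\ge1$. For $s\in[0,1]^N$, write $s(A)=\sum_{i\in A}s_i$. Given disjoint sets $M$ of *masking* coordinates and $B$ of *bad* coordinates, define
$$c_{M,B}(s)=\min\left\{1,\ s(M)+\frac{s(B)}{\epsilon n}+\min\left\{\epsilon,\frac{s(N\setminus B)}{\epsilon n}\right\}\right\},$$
$$c_M(s)=\min\left\{1,\ s(M)+\frac{s(N)}{\epsilon n}\right\}.$$
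Note that $c_{M,B}(0)=0$, and that $c_{M,B}(s)\le\epsilon$ whenever $s$ vanishes on $M\cup B$.

**The construction.** Assign the coordinates independently to disjoint sets $M,B,M',B'$, each with probability $\epsilon$, leaving a coordinate unassigned with probability $1-4\epsilon$. Let $Q=n/\epsilon$, and apply $u$ and $v$ coordinatewise. Define
$$f(x)=\frac13\left(c_{M,B}(u(x))+\frac{Q}{Q+1}\,c_{M',B'}(v(x))+\frac1n\sum_ig(x_i)\right).$$
Let $\mathcal F$ be the family of all such functions. The factor $Q/(Q+1)$ is needed only for learning.

### 3.1 Submodularity

**Lemma 4.** *Every $f\in\mathcal F$ is submodular with values in $[0,1]$.*

*Proof.* The function $c_{M,B}(u(x))$ is built from the nondecreasing submodular functions $u(x_i)$ by nonnegative combinations and minima with constants. By (F2), these operations preserve monotone submodularity. The same argument applies to $v$, with nonincreasing functions. The last term is a sum of submodular functions. Each of the three terms lies in $[0,1]$. □

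### 3.2 Inapproximability

As in [BS17a], we establish indistinguishability and a gap.

**Lemma 5 (Indistinguishability).** *Fix $s\in[0,1]^N$, and let $M$ contain each coordinate independently with probability $\epsilon$. With probability at least $1-3e^{-\epsilon^3n/2}$, we have $c_{M,B}(s)=c_M(s)$ for all $B$.*

*Proof.* If $s(N)\le\epsilon^2n$, the inner minimum equals its second argument and the functions agree. If $s(M)\ge1$, both equal $1$. When $s(N)>\epsilon^2n$, the bound $1-e^{-t}\ge t/2$ on $[0,1]$ gives
$$\Pr[s(M)<1]\le e\cdot\mathbb Ee^{-s(M)}=e\prod_i\big(1-\epsilon(1-e^{-s_i})\big)\le e^{1-\epsilon^3n/2}.\qquad\square$$

**Lemma 6 (Gap).** *Fix $s$, $M$ and $V\subseteq N\setminus M$. Let $B\subseteq V$ contain each coordinate of $V$ independently with probability at least $\epsilon$. Then*
$$\mathbb E\,c_{M,B}(s)\ge\frac{s(N)}n-\frac{|N\setminus V|}n-\epsilon.$$

*Proof.* We have $c_{M,B}(s)\ge\min\{1,Y\}$, where $Y=s(B)/(\epsilon n)$. This bound is monotone in $B$, so assume that the probability is exactly $\epsilon$. Then $\mathbb EY=s(V)/n\le1$ and $\mathrm{Var}\,Y\le1/(\epsilon n)\le\epsilon^2$. Therefore
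$$\mathbb E\min\{1,Y\}\ge\mathbb EY-\mathbb E|Y-\mathbb EY|\ge s(V)/n-\epsilon.\qquad\square$$

**Lemma 7.** *Suppose that $L$ has a triple. For any joint distribution of $m$ sample points in $L^n$ that does not depend on $f$, every algorithm has expected error at least*
$$\frac23-5\epsilon-6me^{-\epsilon^3n/2}$$
*on some $f\in\mathcal F$.*

*Proof.* Let $x^\star$ equal $\bot$ on $M\cup B$, $\top$ on $M'\cup B'$, and $a^\star$ elsewhere. Both gadgets are at most $\epsilon$ at $x^\star$, and the last term has mean at most $4\epsilon$. Hence $\mathbb E\min f\le2\epsilon$.

Obtain $f^0$ from $f$ by using $c_M$ and $c_{M'}$ in place of the two gadgets. By Lemma 5, the functions $f$ and $f^0$ agree on all samples except with probability $6me^{-\epsilon^3n/2}$.

Condition on $M$, $M'$, the sample points and the algorithm's coins. This fixes $\hat x^0$. Each coordinate of $V=N\setminus(M\cup M')$ now lies in $B$ independently with probability $\epsilon/(1-2\epsilon)$, and likewise for $B'$. Apply Lemma 6 to both gadgets, then remove the conditioning using $\mathbb E|N\setminus V|=2\epsilon n$. This gives
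$$3\,\mathbb Ef(\hat x^0)\ge\mathbb E\left[\frac1n\sum_i(u+v+g)(\hat x_i^0)\right]-6\epsilon-\frac1{Q+1}\ge2-7\epsilon.$$
The lemma follows from (F3). □

### 3.3 Learnability

**Lemma 8.** *For the above triple on $[k]$, the family $\mathcal F$ is efficiently PAC-learnable. Under any distribution, a polynomial-time learner with $O((n\log(2/\gamma)+\log(2/\delta))/\gamma)$ samples returns, with probability $1-\delta$, a $[0,1]$-valued $\tilde f$ with $\Pr_x[\tilde f(x)\ne f(x)]\le\gamma$.*

*Proof.* We first recover the two gadget values $c,c'$ from a sample. The term involving $g$ is known. Since $u(x)$ and $v(x)$ are binary, $Qc$ and $Qc'$ are integers in $\{0,\dots,Q\}$. The sample therefore determines the integer $(Q+1)(Qc)+Q(Qc')$. Its residue modulo $Q+1$ determines $c'$, and then $c$.

We learn each gadget separately, using hypotheses
$$h_{\mu,\lambda}(s)=\min\left\{1,\ \langle\mu,s\rangle+\frac{s(N)}{\epsilon n},\ \epsilon+\langle\lambda,s\rangle\right\},\qquad\mu,\lambda\in\mathbb R^n_{\ge0}.$$
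The gadget $c_{M,B}$ is the hypothesis with $\mu=\mathbf 1_M$ and $\lambda=\mathbf 1_M+\mathbf 1_B/(\epsilon n)$.

For each example $(s,c)$, require all three terms to be at least $c$. If $c<1$, also require the second term to equal $c$ when $c=s(N)/(\epsilon n)$, and the third term to equal $c$ otherwise. These constraints are linear in $(\mu,\lambda)$. The true parameters satisfy them, because $c<1$ forces $s(M)=0$. So linear programming finds a hypothesis consistent with every example.

The error sets $\{(s,c):h_{\mu,\lambda}(s)\ne c\}$ are a fixed Boolean combination of a constant number of halfspaces in $\mathbb R^{n+1}$, so they have VC dimension $O(n)$. For a class of VC dimension $d$, a sample of size $O((d\log(2/\gamma)+\log(2/\delta))/\gamma)$ hits every set of measure at least $\gamma/2$, with probability $1-\delta/2$ [BEHW89]. Apply this to both gadgets and substitute the hypotheses into the formula for $f$. □

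### 3.4 A matching upper bound

Let $X=L_1\times\dots\times L_n$ be a product of arbitrary finite lattices with $2\le|L_i|\le k$. Let $R_t$ be the random point whose coordinates are independently $\top$ with probability $t$ and $\bot$ otherwise. Define
$$\psi_i(a)=\int_0^1\mathbb Ef(R_t^{\,i\to a})\,dt,\qquad \phi(x)=f(\bot)+\sum_i\big(\psi_i(x_i)-\psi_i(\bot)\big).$$
The function $\phi$ is separable. It depends only on values of $f$ at points with at most one coordinate outside $\{\bot,\top\}$. Nevertheless, it controls $f$ everywhere.

**Lemma 9.** *For every submodular $f:X\to\mathbb R$ and every $x\in X$,*
$$\phi(x)\le f(x)\le\phi(x)+2\,\mathbb Ef(R_{1/2})-f(\bot)-f(\top).$$

*Proof.* Fix $x$, and draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[0,1]$. For $0\le q\le p\le1$, define $Z=Z(p,q)$ by
$$Z_i=\begin{cases}\top&\text{if }\theta_i\le q,\\ x_i&\text{if }q<\theta_i\le p,\\ \bot&\text{if }p<\theta_i.\end{cases}$$
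The function $F(p,q)=\mathbb Ef(Z)$ is a polynomial, with $F(1,0)=f(x)$ and $F(t,t)=\mathbb Ef(R_t)$. Its partial derivatives are
$$F_p=\sum_i\mathbb E\big[f(Z^{i\to x_i})-f(Z^{i\to\bot})\big],\qquad F_q=\sum_i\mathbb E\big[f(Z^{i\to\top})-f(Z^{i\to x_i})\big].$$
The point $Z$ is nondecreasing in both $p$ and $q$. So by (F1), both derivatives are nonincreasing in both arguments. Moreover, $\phi(x)=f(\bot)+\int_0^1F_p(t,t)\,dt$.

The first inequality follows from $f(x)=f(\bot)+\int_0^1F_p(t,0)\,dt$ and $F_p(t,0)\ge F_p(t,t)$.

For the second, put $C=F(\frac12,\frac12)$ and integrate along the segment from $(\frac12,\frac12)$ to $(1,0)$:
$$\begin{aligned}
f(x)-C&=\int_{1/2}^1\big(F_p(t,1-t)-F_q(t,1-t)\big)\,dt\\
&\le\int_{1/2}^1\big(F_p(1-t,1-t)-F_q(t,t)\big)\,dt\\
&=\int_0^1F_p(t,t)\,dt-\int_{1/2}^1(F_p+F_q)(t,t)\,dt\\
&=\big(\phi(x)-f(\bot)\big)-\big(f(\top)-C\big).\qquad\square
\end{aligned}$$

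**The distribution.** The distribution $\mathcal D^\star$ returns $\bot$ and $\top$ with probability $1/4$ each. Otherwise it draws a uniform *tag* $(i,a)$ with $a\in L_i$ and a uniform $t\in[0,1]$, and returns $R_t^{\,i\to a}$.

The algorithm need not be told the tags. It can draw a tag, or the absence of one, from the conditional law given the sample point, which reproduces the joint law. This conditional law is explicit, since $\int_0^1t^j(1-t)^{n-1-j}dt=j!(n-1-j)!/n!$.

---

**Algorithm 1** Minimization from samples of $\mathcal D^\star$.

1. If $\bot$ or $\top$ was sampled with value at most $2/3$, return it.
2. Let $\hat\psi_i(a)$ be the average value of the samples with tag $(i,a)$, or $0$ if there are none.
3. Return $y$, where $y_i\in\arg\min_a\hat\psi_i(a)$.

---

**Lemma 10.** *Let $f:X\to[0,1]$ be submodular and let $\gamma,\delta\in(0,1)$. With $O(n^3k\gamma^{-2}\log(nk/\delta))$ samples, Algorithm 1 has error at most $2/3+\gamma$ with probability $1-\delta$.*

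*Proof.* Each tag has probability at least $1/(2nk)$, and a value with tag $(i,a)$ has mean $\psi_i(a)$. By the Chernoff and Hoeffding bounds, with probability $1-\delta$ both $\bot$ and $\top$ are sampled and every estimate is accurate to within $\gamma/(2n)$. Assume this event.

If step 1 returns, the error is at most $2/3$ because $f\ge0$. Otherwise $f(\bot)+f(\top)>4/3$. We also have $\phi(y)\le\min\phi+\gamma\le\min f+\gamma$. Lemma 9 then gives $f(y)\le\min f+\gamma+2-4/3$. □

### 3.5 Main result

**Theorem 11.** *For every $k\ge3$, the threshold of $[k]^n$ is $2/3$. More precisely, for submodular functions $[k]^n\to[0,1]$:*

1. *A polynomial-time algorithm has error at most $2/3+\gamma$, with probability $1-\delta$, from $O(n^3k\gamma^{-2}\log(nk/\delta))$ samples of $\mathcal D^\star$.*
2. *There is an efficiently PAC-learnable family on which every algorithm has worst-case expected error at least $2/3-O(n^{-1/4})$, given polynomially many samples from any distribution.*
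3. *For fixed $\gamma\in(0,2/3)$ and large $n$, expected error $2/3-\gamma$ requires $e^{\Omega(\gamma^3n)}$ samples from any distribution, again on an efficiently PAC-learnable family.*

*Proof.* Part 1 is Lemma 10. For parts 2 and 3, apply Lemmas 4, 7 and 8 with $1/\epsilon=\lfloor n^{1/4}\rfloor$ and $1/\epsilon=\lceil10/\gamma\rceil$, respectively. □

**Corollary 12.** *For submodular $f:[0,1]^n\to[0,1]$ that are $\Lambda$-Lipschitz in $\ell_\infty$, expected error $2/3+\gamma$ is achievable from $\mathrm{poly}(n,\Lambda,1/\gamma)$ samples of a suitable distribution. For some $\Lambda=O(n)$, polynomially many samples from any distribution leave worst-case expected error at least $2/3-o(1)$.*

*Proof.* For the upper bound, apply Lemma 10 to a grid of spacing $O(\gamma/\Lambda)$. For the lower bound, apply Lemma 7 with $1/\epsilon=\lfloor n^{1/4}\rfloor$ and the triple
$$u(a)=\min\{1,2a\},\qquad v(a)=\min\{1,2-2a\},\qquad g(a)=|2a-1|.$$
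Each gadget is $(n+1/\epsilon)$-Lipschitz in $\ell_\infty$, so $f$ is $O(n)$-Lipschitz. □

## 4 Other Lattices

### 4.1 A dichotomy for modular lattices

A lattice is *complemented* if every $a$ has a complement $a'$, meaning that $a\wedge a'=\bot$ and $a\vee a'=\top$. We use these classical facts about a finite modular lattice [Bir67].

- Its rank function satisfies $\rho(a)+\rho(b)=\rho(a\wedge b)+\rho(a\vee b)$.
- The intervals $[a\wedge b,a]$ and $[b,a\vee b]$ are isomorphic.
- It is complemented if and only if $\top$ is a join of atoms, and if and only if $\bot$ is a meet of coatoms. In that case all its intervals are complemented.

**Lemma 13.** *Every finite modular lattice that is not complemented has a triple.*

*Proof.* Let $a^-$ be the meet of $a$ and all the elements it covers. By the third fact, for $b\le a$, the interval $[b,a]$ is complemented exactly when $b\ge a^-$. The map $a\mapsto a^-$ is the lattice analogue of the radical of a module. We verify two of its standard properties.

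First, it is monotone. If $a\le b$, then $[a\wedge b^-,a]$ is isomorphic to $[b^-,a\vee b^-]$, which is an interval of $[b^-,b]$. It is therefore complemented, so $a^-\le b^-$.

Second, $(a\vee b)^-\le t$, where $t=a^-\vee b^-$. The interval $[t,a\vee t]\cong[a\wedge t,a]$ is complemented, so $a\vee t$ is a join of atoms of $[t,a\vee b]$. The same holds for $b\vee t$, and hence for $a\vee b$. So $[t,a\vee b]$ is complemented, as required.

These properties give
$$\rho((a\vee b)^-)+\rho((a\wedge b)^-)\le\rho(a^-\vee b^-)+\rho(a^-\wedge b^-)=\rho(a^-)+\rho(b^-).$$
Let $z=\top^-$. Since the lattice is not complemented, $z\ne\bot$. The function $a\mapsto\rho(a\wedge z)$ is supermodular, by the rank identity and $(a\wedge z)\vee(b\wedge z)\le(a\vee b)\wedge z$. Thus
$$d(a)=\rho(a\wedge z)-\rho(a^-)$$
is supermodular. It is nonnegative because $a^-\le a\wedge z$. It vanishes at $\bot$ and $\top$, and $d(z)>0$.

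Take $g=1-d/\max d$, $u(a)=\mathbf 1[a\ne\bot]$ and $v(a)=\mathbf 1[a\ne\top]$. The last two functions are submodular on every lattice. Since $g(\bot)=g(\top)=1$, we have $u+v+g\ge2$. □

**Theorem 14.** *Let $L$ be a finite lattice with at least two elements. The threshold of $L^n$ lies in $[1/2,2/3]$. If $L$ is modular, the threshold is $1/2$ when $L$ is complemented and $2/3$ otherwise.*

*Proof.* Lemma 10 gives the upper bound $2/3$. For the lower bound $1/2$, take the indicators $u,v$ above, which satisfy $u+v\ge1$. Draw $M,B$ as before, and let
$$f(x)=\frac12\Big(c_{M,B}(u(x))+\frac1n\sum_iv(x_i)\Big).$$
The point equal to $\bot$ on $M\cup B$ and $\top$ elsewhere has expected value at most $3\epsilon/2$. Use $c_M$ in the reference function. Lemma 6 gives $\mathbb Ef(\hat x^0)\ge1/2-\epsilon$, and Lemma 5 and (F3) finish the argument.

If $L$ is complemented, a minimizer has a coordinatewise complement, so $f(\bot)+f(\top)\le\min f+1$. A coin flip between $\bot$ and $\top$ then has expected error at most $1/2$, as in [BS17a]. If $L$ is modular and not complemented, apply Lemmas 13 and 7. □

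### 4.2 Precedence constraints

The bound $2/3$ depends on the product structure. Consider a poset on $n$ elements whose longest chain has $h$ elements. Its down-closed sets are *feasible*. The function $f$ is defined, bounded and sampled only on feasible sets, and the output must be feasible.

Let $A_j$ be the set of elements at which the longest chain ending there has $j$ elements. Put $I_j=A_1\cup\dots\cup A_j$ and $I_0=\emptyset$.

**Proposition 15.** *A uniformly random set among $I_0,\dots,I_h$ has expected error at most $h/(h+1)$.*

*Proof.* Let $S$ be a minimizer. The sets $S_j=I_{j-1}\cup(A_j\cap S)$ and $T_j=I_{j-1}\cup(A_j\setminus S)$ are feasible. Two applications of submodularity give
$$f(S\cap I_j)-f(S\cap I_{j-1})\ge f(S_j)-f(I_{j-1})\ge f(I_j)-f(T_j)\ge f(I_j)-1.$$
Summing over $j$ yields $\sum_{j=0}^hf(I_j)\le f(S)+h$. □

On wide trees, samples do not improve this bound. Take the complete $b$-ary tree of depth $h$, in which selecting a node requires selecting its parent. The root forms level $A_0$. It is always regarded as selected and is not part of the ground set, so $n=b+\dots+b^h$.

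**Theorem 16.** *Let $1/\epsilon\ge4$ be an integer with $\epsilon^3b\ge1$. On this poset, every algorithm with $m$ samples from any distribution has worst-case expected error at least*
$$\frac h{h+1}-(h+3)\epsilon-3mn\,e^{-\epsilon^3b/2}.$$
*For fixed $h$ and $b\to\infty$, the threshold is therefore $h/(h+1)$. For $b=h^8$ and $h\to\infty$, polynomially many samples leave error $1-O(\log\log n/\log n)$.*

*Proof.* Mark each non-root node independently as masking or bad, with probability $\epsilon$ each. For an internal node $z$, let $c_z(S)$ be the gadget of Section 3 on the $b$ children of $z$, evaluated at the indicator vector of those in $S$. Let $d_j(S)=|S\cap A_j|/b^j$ for $j\ge1$, and let $d_0=1$. Define
$$f(S)=\frac1{h+1}\sum_{j=1}^h\Big(1-d_j(S)+\frac1{b^{j-1}}\sum_{z\in A_{j-1}}c_z(S)\Big).$$

This function is nonnegative and submodular. For feasible $S$, we have $c_z(S)=0$ unless $z$ is selected. So the $j$th summand is at most $1-d_j+d_{j-1}$, and telescoping gives $f\le1$.

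Let $S^\star$ consist of the unmarked nodes with no marked ancestor. It is feasible, every $c_z(S^\star)$ is at most $\epsilon$, and $\mathbb E[1-d_j(S^\star)]\le2\epsilon j$. Hence $\mathbb E\min f\le(h+1)\epsilon$.

Let $f^0$ use the version $c_M$ of every gadget. By Lemma 5, it agrees with $f$ on all samples except with probability $3mne^{-\epsilon^3b/2}$. Condition on the masking nodes, the sample points and the coins, which fixes the output $\hat S^0$. Apply Lemma 6 to each gadget and remove the conditioning. The average of $c_z(\hat S^0)$ over $A_{j-1}$ then has expectation at least $\mathbb Ed_j(\hat S^0)-2\epsilon$. Every summand therefore has expectation at least $1-2\epsilon$, and (F3) gives the stated bound.

For fixed $h$, let $b\to\infty$ and then $\epsilon\to0$, and use Proposition 15. For $b=h^8$, take $\epsilon=h^{-2}$. Then $\log n=\Theta(h\log h)$ and $\epsilon^3b=h^2$, so the bound is $1-O(1/h)$ whenever $m=\mathrm{poly}(n)$. □

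## 5 Discussion

The lower bound of [BS17a] rises from $1/2$ to $2/3$ with a third label, and further labels do not raise it. With many labels, the choice of distribution matters: uniform samples leave error close to $1$, while samples on the edges of the box give $2/3$.

We have not determined the threshold for all nonmodular lattices, where Theorem 14 gives only the interval $[1/2,2/3]$. We have also not optimized the sample complexity of Algorithm 1 or the exponent $\gamma^3$ in Theorem 11.
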